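\documentclass[12pt]{article}

\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lst}{\leq_\text{st}}

\title{A sum of $n$ negatively related indicators is distributed as a translate of a sum of $O(n)$ negatively associated indicators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\noindent{\bf Abstract}
We show that any $n$ negatively related indicators become negatively associated when they are shuffled together with at least $10^6n$ zeros and at least $10^6n$ ones. Padding of order $n$ is necessary in general. We deduce that a finitely supported distribution on the integers is a translate of the law of a sum of negatively associated indicators if and only if its support is an interval, and we find the least number of indicators required up to an absolute constant factor. Shuffling with no padding can destroy negative relation, but one extra independent indicator with the appropriate mean is enough to preserve it. Our main proof combines a pair of size-bias orderings with a maximum principle for covariances.

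\vspace{12pt}

\section{Introduction and main results}

Let $X_1,\ldots,X_n$ be indicator random variables with sum $W$, and write $\mu=\E W$ and $f_k=\P(W=k)$. The $X_i$ are \emph{negatively associated} \cite{jp83} if
\begin{equation}\label{eq:NA}
\Cov\big(g(X_i:i\in A),\,h(X_i:i\in B)\big)\leq0
\end{equation}
whenever $A$ and $B$ are disjoint and $g$ and $h$ are increasing. They are \emph{negatively related} \cite{bhj92} if \eqref{eq:NA} holds whenever, in addition, $A$ is a singleton. Both properties are preserved on replacing every $X_i$ by $1-X_i$.

Daly \cite{d26} recently extended the maximum entropy property of the binomial distribution from the ultra-log-concave laws treated by Yu \cite{y08} to sums of negatively related indicators. We ask which distributions this larger class contains, and how many of them are lost if negative association is required instead. We answer both questions up to translation, an operation which leaves entropy unchanged. The class contains every finitely supported law without gaps, and none of these is lost. Moreover, passing to negative association multiplies the number of indicators by at most a constant.

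To \emph{shuffle} a list of random variables is to apply to it an independent, uniformly chosen permutation. A shuffled list of indicators has the unique exchangeable law with the given distribution for its sum. Our main result is that padding and shuffling turn the weaker dependence property into the stronger one.

\begin{theorem}\label{thm:Shuffle}
Let $X_1,\ldots,X_n$ be negatively related indicators, and let $m_0,m_1\geq10^6n$ be integers. The $n+m_0+m_1$ indicators obtained by shuffling $X_1,\ldots,X_n$ together with $m_0$ zeros and $m_1$ ones are negatively associated.
\end{theorem}

We have not optimised the constant, but the order is correct. Proposition \ref{prop:Lower} gives, for each $n\geq4$, an example in which $W+m$ is not distributed as a sum of any finite number of negatively associated indicators unless $m\geq n-3$.

Theorem \ref{thm:Shuffle} is a consequence of a statement about the law of $W$ alone. For any $W$ taking values in $\{0,1,\ldots,n\}$ with $0<\mu<n$, define $W^\star$ and $W^+$, as in \cite{d26}, by
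\[
\P(W^\star=k)=\frac{kf_k}{\mu}\quad\text{and}\quad\P(W^+=k)=\frac{(n+1-k)f_{k-1}}{n-\mu}\,,\qquad k=1,\ldots,n\,.
\]
We write $\lst$ for the usual stochastic order.

\begin{theorem}\label{thm:Order}
Let $W$ take values in $\{0,1,\ldots,n\}$, have mean $\mu\in(0,n)$ and satisfy
\begin{equation}\label{eq:Order}
W^\star-1\lst W\lst W^+\,.
\end{equation}
If $m_0,m_1\geq10^6n$ are integers, then $n+m_0+m_1$ exchangeable indicators whose sum is distributed as $W+m_1$ are negatively associated.
\end{theorem}

To describe the possible sums we need one more quantity. For an integer-valued $W$ with finite support, let
\[
G(k)=\E[W-\mu;W>k]\,,
\]
where $\E[U;A]=\E[U\one(A)]$. This is positive for $\min W\leq k<\max W$ and zero otherwise. For non-constant $W$, taking maxima over this range, put
\begin{equation}\label{eq:kappa}
\kappa=\max_k\frac{G(k)}{f_k}+\max_k\frac{G(k)}{f_{k+1}}\,.
\end{equation}
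Then $\kappa$ is invariant under translation, and is finite exactly when the support of $W$ is an interval of integers. For example, $\kappa=n$ for the $\text{Bin}(n,p)$ distribution with $0<p<1$, and $\kappa=\lfloor\ell^2/4\rfloor$ for the uniform distribution on $\ell\geq2$ consecutive integers.

\begin{theorem}\label{thm:Sums}
Let $W$ be a non-constant, integer-valued random variable with finite support. The following are equivalent:
\begin{enumerate}
\item[(i)] a translate of $W$ is distributed as a finite sum of negatively related indicators;
\item[(ii)] a translate of $W$ is distributed as a finite sum of negatively associated indicators;
\item[(iii)] the support of $W$ is an interval of integers.
\end{enumerate}
When they hold, the least numbers $N_\mathrm{rel}$ and $N_\mathrm{assoc}$ of indicators possible in (i) and (ii) satisfy
\[
\kappa\leq N_\mathrm{rel}\leq2\kappa+2\qquad\text{and}\qquad\kappa\leq N_\mathrm{assoc}\leq10^7\kappa\,.
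\]
Both upper bounds remain true if the indicators are required to be exchangeable.
\end{theorem}

These results are proved in Section \ref{sec:Proofs}. In Section \ref{sec:Conc} we consider what happens with less padding, and give extensions to conditional laws and random allocations.

\begin{remark}
Joag-Dev and Proschan \cite{jp83} proved that a shuffled deterministic list is negatively associated, and Pemantle \cite[Section 3]{p00} suggested that this should extend to negatively dependent random lists. He proved that exchangeable indicators are negatively associated when their sum is ultra-log-concave, meaning that $f_k/\binom nk$ is log-concave without internal zeros \cite[Theorem 2.7]{p00}. He also conjectured that every sum of negatively associated indicators is ultra-log-concave. Counterexamples were found by Markstr\"om \cite{m07}, by Borcea, Br\"and\'en and Liggett \cite{bbl09}, and by Kahn and Neiman \cite{kn10}, who showed that even unimodality can fail. These examples are the closest earlier results that we know of. For negative association itself, Theorem \ref{thm:Sums} replaces them with a complete description: apart from the absence of gaps, nothing restricts the shape of the mass function. The examples of \cite{bbl09,kn10} also have stronger dependence properties, which we do not claim here.

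The ratio $G(k)/f_k$ is the discrete Stein kernel of $W$. For sums of negatively related indicators, the ordering $W^\star-1\lst W$ is familiar from Poisson approximation \cite{bhj92,d16,pp02}. The lower bounds in Theorem \ref{thm:Sums} follow quickly from it, and the substance of the theorem is the converse for negative association.
\hfill $\square$
\end{remark}

\begin{remark}\label{rem:Daly}
The ordering $W^\star\lst W^+$ used in \cite{d26} implies \eqref{eq:Order}. By Lemma \ref{lem:Exch} below, it holds exactly when the shuffle of $X_1,\ldots,X_n$ is negatively related. Section 2.2 of \cite{d26} asserts it for every sum of negatively related indicators, but Proposition \ref{prop:Example} gives a counterexample with $n=4$. This is why we work with \eqref{eq:Order}. The entropy bound of \cite{d26} remains true, as we explain after that example, and Theorem \ref{thm:Coin} gives a corrected form of the ordering.
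\hfill $\square$
\end{remark}

\section{Proofs of main results}\label{sec:Proofs}

We first express the orderings in terms of $G$. We then prove Theorem \ref{thm:Order} and deduce the other two theorems from it.

The definitions give
\[
\P(W^\star>k)=\P(W>k)+\frac{G(k)}{\mu}\quad\text{and}\quad\P(W^+>k)=\P(W\geq k)-\frac{G(k-1)}{n-\mu}\,.
\]
Hence \eqref{eq:Order} is equivalent to
\begin{equation}\label{eq:Weak}
\frac{G(k)}{\mu}\leq f_k\quad\text{and}\quad\frac{G(k-1)}{n-\mu}\leq f_k\quad\text{for all }k\,,
\end{equation}
while $W^\star\lst W^+$ is equivalent to
\begin{equation}\label{eq:Strong}
\frac{G(k)}{\mu}+\frac{G(k-1)}{n-\mu}\leq f_k\quad\text{for all }k\,.
\end{equation}

For arbitrary indicators with $p_i=\E X_i$, splitting according to the value of $X_i$ shows that
\begin{equation}\label{eq:CovOne}
\Cov\big(X_i,\one(W-X_i\geq k)\big)=\E[X_i-p_i;W>k]-p_i\P(X_i=0,W=k)\,.
\end{equation}
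Write $p=\mu/n$ and $q=1-p$. If the $X_i$ are exchangeable, we sum over $i$ and use $G(k-1)-G(k)=(k-\mu)f_k$ to obtain
\begin{equation}\label{eq:CovExch}
\begin{aligned}
n\Cov\big(X_1,\one(W-X_1\geq k)\big)&=G(k)-p(n-k)f_k\\
&=G(k-1)-qkf_k\\
&=qG(k)+pG(k-1)-npqf_k\,.
\end{aligned}
\end{equation}
We also need the following standard reduction to two block sums.

\begin{lemma}\label{lem:Exch}
Let $Y_1,\ldots,Y_N$ be exchangeable indicators. For $1\leq a\leq N/2$ put $S=Y_1+\cdots+Y_a$, $T=Y_{a+1}+\cdots+Y_N$ and
\[
c(s,t)=\Cov\big(\one(S\geq s),\one(T\geq t)\big)\,.
\]
The $Y_i$ are negatively associated if and only if $c(s,t)\leq0$ for all such $a$ and all integers $s,t$. They are negatively related if and only if this holds for $a=1$. In particular, $n$ exchangeable indicators with sum $W$ and $0<\mu<n$ are negatively related if and only if \eqref{eq:Strong} holds.
\end{lemma}
\begin{proof}
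In \eqref{eq:NA} we may take $A$ and $B$ to be complementary, and so to be the two blocks above. Given $(S,T)$, the blocks are independent, and each is uniform among the configurations with the prescribed sum. The covariance in \eqref{eq:NA} therefore equals $\Cov(\bar g(S),\bar h(T))$, where $\bar g(j)$ and $\bar h(j)$ are the averages of $g$ and $h$ over configurations with sum $j$. These averages increase with $j$, so this is a non-negative combination of the $c(s,t)$. Necessity is clear, and the final statement follows from \eqref{eq:CovExch}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:Order}}

We will use only that $W$ takes values in $\{0,1,\ldots,n\}$ and satisfies the following consequence of \eqref{eq:Weak}:
\begin{equation}\label{eq:G}
G(k)\leq n\min\{f_k,f_{k+1}\}\quad\text{for all }k\,.
\end{equation}
Replacing $W$ by $n-W$ replaces $G(k)$ by $G(n-k-1)$, and so preserves \eqref{eq:G}.

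Let $D=W-\mu$ and $\varphi_y(x)=\exp\{(x^2-y^2)/(4n)\}$. It is well known that a bounded Stein kernel forces Gaussian tails. We need a version which holds conditionally on a tail event, however unlikely that event may be.

\begin{lemma}\label{lem:Tails}
Under \eqref{eq:G},
\begin{align}
\E[D\varphi_y(D);D>y]&\leq2\E[D;D>y]&&\text{for }y\geq0\,,\label{eq:TailA}\\
\E[\varphi_y(D);D>y]&\leq2\P(D>y)&&\text{for }y\in\mathbb{R}\,.\label{eq:TailB}
\end{align}
The same bounds hold for $-D$. Moreover, $\E\varphi_0(D)\leq2$ and $\E D^2\leq n$.
\end{lemma}
\begin{proof}
For increasing $g$, summation by parts and \eqref{eq:G} give
\[
\E[Dg(D)]=\sum_kG(k)\big(g(k+1-\mu)-g(k-\mu)\big)\leq n\E[g(D)-g(D-1)]\,.
\]
Taking $g(x)=x$ shows that $\E D^2\leq n$. For $y\geq0$, take $g(x)=(\varphi_y(x)-1)\one(x>y)$. This function is increasing and convex, so $g(x)-g(x-1)\leq\frac{x}{2n}\varphi_y(x)\one(x>y)$. Thus
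\[
\E[D(\varphi_y(D)-1);D>y]\leq\tfrac12\E[D\varphi_y(D);D>y]\,,
\]
which is \eqref{eq:TailA}.

Conditionally on $D>y\geq0$, the variable $\varphi_y(D)$ is an increasing function of $D$, and so is positively correlated with $D$. Hence \eqref{eq:TailA} implies \eqref{eq:TailB} for $y\geq0$. For $y<0$, use $\varphi_y\leq1$ on $(y,0]$ and $\varphi_y\leq\varphi_0$ on $(0,\infty)$. The bounds for $-D$ follow by symmetry, and the two versions of \eqref{eq:TailB} with $y=0$ give $\E\varphi_0(D)\leq2$.
\end{proof}

If $D'$ is an independent copy of $D$, then $\E[D;D>y]=\E[D-D';D'\leq y<D]$. Since $D-D'$ is an integer, it follows that
\begin{equation}\label{eq:TwoCopy}
\E[D;D>y]\geq
\begin{cases}
\P(D>y)\,\P(D<y)&\text{for all }y\,,\\
\P(D>y)\,\E D_-&\text{for }y\geq0\,,
\end{cases}
\end{equation}
where $D_-=\max\{-D,0\}$.

Now put
\[
N=n+m_0+m_1\,,\qquad m=\min\{m_0,m_1\}\,,\qquad\varepsilon=n/m\leq10^{-6}\,.
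\]
Let $Y_1,\ldots,Y_N$ be exchangeable indicators with sum $V=W+m_1$, and let $\nu=\E V$, so that $D=V-\nu$. Suppose that they are not negatively associated. By Lemma \ref{lem:Exch} there are block sizes $a\leq b=N-a$ for which $c$ takes a positive value. Fix these sizes, and choose integers $s,t$ which \emph{maximise} $c(s,t)$. Then $1\leq s\leq a$ and $1\leq t\leq b$. Define
\[
w=s+t-1\,,\qquad y=w-\nu\,,\qquad z=s-\frac12-\frac{a\nu}{N}\,.
\]
Write $P_{++}=\P(S\geq s,T\geq t)$, $P_{+-}=\P(S\geq s,T<t)$, and define $P_{-+}$ and $P_{--}$ similarly. Then
\begin{equation}\label{eq:Four}
c(s,t)=P_{++}P_{--}-P_{+-}P_{-+}>0\,.
\end{equation}
The events defining $P_{++}$ and $P_{--}$ imply $D>y$ and $D<y$, respectively. So $\P(D>y)$ and $\P(D<y)$ are both positive, $m_1<w<m_1+n$, and $|y|\leq n$.

Replacing each $Y_i$ by $1-Y_i$, and $(s,t)$ by $(a-s+1,b-t+1)$, preserves all our assumptions and changes the signs of both $y$ and $z$. In each case below we may therefore choose the sign of one of these two numbers.

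For an integer $v\in[m_1,m_1+n]$, let $\P_v$ denote the uniform law on configurations with $v$ ones, and write $x=v-\nu$. Under $\P_v$, the sum $S$ is hypergeometric with mean $av/N$. Hoeffding's inequality \cite{h63} states that the number of marked items in a sample of size $\ell$, drawn without replacement, deviates from its mean in a given direction by at least $u\geq0$ with probability at most $e^{-2u^2/\ell}$. We apply this to the positions of the ones or of the zeros, whichever are fewer, so that $\ell\leq m+n\leq2m$. Since $\{T<t\}=\{S\geq s+x-y\}$ under $\P_v$, we obtain
\begin{equation}\label{eq:Hoeffding}
\max\{\P_v(S\geq s),\P_v(T<t)\}\leq\exp\left\{-\frac{(z-|x|-|y|)_+^2}{m}\right\}\,.
\end{equation}
This is enough to exclude very large values of $|z|$.

\begin{lemma}\label{lem:Far}
We have $|z|<m/5$.
\end{lemma}
\begin{proof}
Suppose not, and assume without loss of generality that $z\geq m/5$. By \eqref{eq:Hoeffding}, both $\P_v(S\geq s)$ and $\P_v(T<t)$ are at most $\beta=e^{-m/100}$. Hence
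\[
P_{-+}\geq1-2\beta\geq\tfrac12\quad\text{and}\quad P_{--}\leq\beta\,\P(D<y)\,.
\]

Let $h(v)=\P_v(S\geq s)$. For $v>w$, take a configuration with $v$ ones and $S\geq s$, and change a uniformly chosen one to a zero. We claim that $S\geq s$ still holds with probability at least $(v-w)/(8m)$. This is clear if $S>s$. If $S=s$, the probability is $T/v$ with $T=v-s\geq v-w$, which proves the claim when $v\leq8m$. If $v>8m$, then $m_0=m$ and there are at most $2m$ zeros. In that case $T\geq N/2-2m\geq v/4$, which again suffices.

Thus $h(v)\leq\frac{8m}{v-w}h(v-1)$. Iterating,
\[
h(v)\leq\frac{(8m)^{v-w}}{(v-w)!}\,h(w)\leq(8e/\varepsilon)^nh(w)\,,
\]
and so $P_{++}\leq(8e/\varepsilon)^nh(w)\P(D>y)$. On the other hand, \eqref{eq:G} and \eqref{eq:TwoCopy} give
\[
P_{+-}\geq h(w)\P(D=y)\geq\frac{h(w)}{n}\,\P(D>y)\,\P(D<y)\,.
\]
It follows that $P_{++}P_{--}\leq2n(8e/\varepsilon)^n\beta\,P_{+-}P_{-+}$. Since $2n(8e/\varepsilon)^n\leq(16e/\varepsilon)^{\varepsilon m}<e^{m/100}$, this contradicts \eqref{eq:Four}.
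\end{proof}

For $j\in\{s-1,s\}$ we now have $|j-av/N|\leq m/4$. As $b\geq N/2$ and $v,N-v\geq m$, this gives
\begin{equation}\label{eq:Bulk}
v-j\geq\frac v4\quad\text{and}\quad b-(v-j)\geq\frac{N-v}{4}\,.
\end{equation}
In particular, $r_j(x)=\P_{\nu+x}(S=j)$ is positive for both values of $j$. The inequalities $c(s,t)\geq c(s\pm1,t)$ may therefore be written as
\begin{equation}\label{eq:Max}
\P(T\geq t\mid S=s-1)\leq\P(T\geq t)\leq\P(T\geq t\mid S=s)\,.
\end{equation}
We will show that this is impossible. Conditioning on $S=j$ reweights the law of $D$ by $r_j$, and the next lemma controls this weight. Let
\[
\lambda=\frac{8(|z|+2)}{m}\,.
\]

\begin{lemma}\label{lem:Slope}
Let $\omega$ be a non-zero combination of $r_{s-1}$ and $r_s$ with non-negative coefficients, and extend $\log\omega$ to $[-\mu,n-\mu]$ by linear interpolation. For $x,x'$ in this interval with $xx'\geq0$,
\[
|\log\omega(x)-\log\omega(x')|\leq\lambda|x-x'|+\frac{|x^2-x'^2|}{16n}\,.
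\]
\end{lemma}
\begin{proof}
From $\P_v(S=j)=\binom aj\binom b{v-j}/\binom Nv$ we get
\[
\frac{\P_{v+1}(S=j)}{\P_v(S=j)}=\frac{(b-v+j)(v+1)}{(v-j+1)(N-v)}\,.
\]
By \eqref{eq:Bulk}, the numerator and denominator are each at least $v(N-v)/4\geq mN/8$. Their difference is $N(j-av/N)+j-a$, whose absolute value is at most $N(|z|+1+|v-\nu|/2)$. The logarithm of the ratio is therefore at most $(8|z|+8+4|v-\nu|)/m$ in absolute value, and this bound passes to non-negative combinations. So $|(\log\omega)'(x)|\leq\lambda+4|x|/m$ between lattice points. Integrate, and use $2/m\leq1/(16n)$.
\end{proof}

Put $L=\max\{|y|,\sqrt n\}$. When $n\lambda$ is small compared with $L$, reweighting leaves the Stein kernel at $y$ of order $n$. We use this to exclude that possibility.

\begin{lemma}\label{lem:Near}
We have $n\lambda>L/16$.
\end{lemma}
\begin{proof}
Suppose that $n\lambda\leq L/16$, and assume without loss of generality that $y\geq0$. Let $\widetilde\P$ and $\widetilde\E$ denote probability and expectation given the event $\{Y_1+\cdots+Y_{a-1}=s-1\}$. Under $\P_{\nu+x}$ this event has probability
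\[
\frac sa\,r_s(x)+\frac{a-s+1}{a}\,r_{s-1}(x)\,.
\]
Hence $\widetilde\P(D=x)=\omega(x)\P(D=x)$, where $\omega$ is as in Lemma \ref{lem:Slope} and $\E\omega(D)=1$.

For $x\geq y$ we have $L(x-y)\leq(n+x^2-y^2)/2$, so Lemma \ref{lem:Slope} gives $\omega(x)\leq2\omega(y)\varphi_y(x)$. Writing $\Gamma=\E[D;D>y]$, Lemma \ref{lem:Tails} then shows that
\begin{equation}\label{eq:Right}
\widetilde\E[D;D>y]\leq4\omega(y)\Gamma\quad\text{and}\quad\widetilde\P(D>y)\leq4\omega(y)\P(D>y)\,.
\end{equation}

Next we bound the displacement of the mean. By Jensen's inequality, $\E\log\omega(D)\leq0$. Together with Lemma \ref{lem:Slope} and $\E D^2\leq n$, this gives $\log\omega(0)\leq\lambda\sqrt n+1/16$. For $x\leq-y$ we have $L(|x|+\sqrt n)\leq2(x^2+n)$, and so
\[
\log\omega(x)\leq\lambda(|x|+\sqrt n)+\frac{x^2+n}{16n}\leq\frac{3(x^2+n)}{16n}\,.
\]
Thus $\omega(x)\leq2\varphi_0(x)$ for such $x$. Applying \eqref{eq:TailA} to $-D$,
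\begin{equation}\label{eq:Mean}
-\widetilde\E D\leq y+\E[D_-\omega(D);D<-y]\leq y+4\E D_-\,.
\end{equation}

Now $y\P(D>y)\leq\Gamma$, and $\P(D>y)\E D_-\leq\Gamma$ by \eqref{eq:TwoCopy}. Combining \eqref{eq:Right}, \eqref{eq:Mean} and \eqref{eq:G} yields
\begin{equation}\label{eq:Kernel}
\widetilde\E[D-\widetilde\E D;D>y]\leq24\,\omega(y)\Gamma\leq24n\,\widetilde\P(D=y)\,.
\end{equation}
Note that $\widetilde\P(D=y)>0$, by \eqref{eq:G} and \eqref{eq:TwoCopy}.

Under $\widetilde\P$, the $b+1$ indicators $Y_a,\ldots,Y_N$ are exchangeable. Their sum is $R=V-s+1$, which equals $t$ exactly when $D=y$. By \eqref{eq:Bulk}, $R\geq m_1/4$ and $b+1-t=b-(w-s)\geq m_0/4$. Hence
\[
\frac{\widetilde\E R}{b+1}\,(b+1-t)\geq\frac{m_0m_1}{16N}\geq\frac m{48}>24n\,.
\]
By \eqref{eq:Kernel} and the first line of \eqref{eq:CovExch}, $Y_a$ and $\one(T\geq t)$ are strictly negatively correlated under $\widetilde\P$. The conditional law of $T$ given the first block depends only on $S$, so this says that
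\[
\P(T\geq t\mid S=s)<\P(T\geq t\mid S=s-1)\,,
\]
contrary to \eqref{eq:Max}.
\end{proof}

We can now complete the proof by contradicting the second inequality in \eqref{eq:Max}. Assume without loss of generality that $z\geq0$, and put $\zeta=z^2/m$. By Lemma \ref{lem:Near}, $1\leq L<128\varepsilon(z+2)$. This forces $z\geq2$, so that $L<256\varepsilon z$ and $\lambda\leq16z/m$. In particular $L^2/n<2^{16}\varepsilon\zeta<\zeta/15$, and we have
\begin{equation}\label{eq:zeta}
\zeta>15\,,\qquad\frac{y^2}{4n}<\frac{\zeta}{60}\,,\qquad2n\lambda^2<\frac{\zeta}{1000}\,,\qquad|y|<\frac z{10}\,.
\end{equation}
By \eqref{eq:TailB}, applied to $-D$ and $-y$,
\begin{equation}\label{eq:K}
\E[\varphi_0(D)\mid D<y]\leq K\,,\quad\text{where }K=2e^{\zeta/60}\,.
\end{equation}

Since $\lambda|x|\leq2n\lambda^2+x^2/(8n)$, Lemma \ref{lem:Slope} gives
\[
\frac{e^{-\zeta/1000}}{\varphi_0(x)}\leq\frac{r_s(x)}{r_s(0)}\leq e^{\zeta/1000}\varphi_0(x)\,.
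\]
If $S=s$ and $D<y$, then $T<t$. Using Jensen's inequality with \eqref{eq:K} in the numerator, and $\E\varphi_0(D)\leq2$ in the denominator, we find that
\begin{equation}\label{eq:LowerT}
\P(T<t\mid S=s)\geq\frac{\E[r_s(D);D<y]}{\E r_s(D)}\geq\frac{e^{-\zeta/500}}{2K}\,\P(D<y)\,.
\end{equation}

On the other hand, $|y|<z/10$ implies that $(z-|x|-|y|)_+^2\geq\frac25z^2-x^2$. The bound in \eqref{eq:Hoeffding} is therefore at most $e^{-2\zeta/5}\varphi_0(x)$. Consequently
\[
\P(S\geq s)\leq2e^{-2\zeta/5}<\tfrac12\quad\text{and}\quad P_{--}\leq Ke^{-2\zeta/5}\,\P(D<y)\,.
\]
As $c(s,t)=P_{--}-\P(S<s)\P(T<t)$ is positive, it follows that
\begin{equation}\label{eq:UpperT}
\P(T<t)\leq2Ke^{-2\zeta/5}\,\P(D<y)\,.
\end{equation}

By \eqref{eq:Max}, $\P(T<t\mid S=s)\leq\P(T<t)$. Comparing \eqref{eq:LowerT} with \eqref{eq:UpperT} and cancelling $\P(D<y)>0$ gives
\[
e^{2\zeta/5}\leq16\,e^{\zeta/30+\zeta/500}\,.
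\]
Hence $e^{\zeta/3}<16$, whereas $\zeta>15$ by \eqref{eq:zeta}. This contradiction proves Theorem \ref{thm:Order}.

\subsection{Proof of Theorem \ref{thm:Shuffle}}

If $\mu\in\{0,n\}$ then $G=0$ and \eqref{eq:G} is trivial. Otherwise, negative relation makes each covariance in \eqref{eq:CovOne} non-positive. Summing over $i$,
\[
G(k)\leq\sum_{i=1}^np_i\P(X_i=0,W=k)\leq\mu f_k\,.
\]
The same argument for the indicators $1-X_i$ gives $G(k-1)\leq(n-\mu)f_k$. So \eqref{eq:Weak} holds, and Theorem \ref{thm:Order} applies to the shuffled list.

Only the signs of the covariances in \eqref{eq:CovOne} were used. Theorem \ref{thm:Shuffle} therefore also holds under this weaker assumption, which is the total negative dependence of \cite{pp02}.

\subsection{Proof of Theorem \ref{thm:Sums}}

Clearly (ii) implies (i), with $N_\mathrm{rel}\leq N_\mathrm{assoc}$. Let $\kappa_1$ and $\kappa_2$ be the first and second maxima in \eqref{eq:kappa}. Suppose that a translate of $W$ with mean $\mu'$ is a sum of $N$ negatively related indicators. We have just seen that $\kappa_1\leq\mu'$ and $\kappa_2\leq N-\mu'$. So $\kappa\leq N$, which proves (iii) and both lower bounds.

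Conversely, assume (iii), so that $\kappa<\infty$. Evaluating $G$ at the ends of its range shows that
\[
\mu-\min W\leq\kappa_1\quad\text{and}\quad\max W-\mu\leq\kappa_2\,.
\]
In particular $\kappa\geq1$. Translate $W$ by an integer so that $2\kappa_1\leq\mu<2\kappa_1+1$, and let $n=\lceil\mu+2\kappa_2\rceil$. Then $n\leq2\kappa+2\leq4\kappa$, and $W$ takes values in $\{0,1,\ldots,n\}$.

Each term on the left of \eqref{eq:Strong} is now at most $f_k/2$. By Lemma \ref{lem:Exch}, the $n$ exchangeable indicators with sum $W$ are negatively related. By Theorem \ref{thm:Shuffle}, $W+10^6n$ is a sum of $(2\cdot10^6+1)n\leq10^7\kappa$ exchangeable, negatively associated indicators. This completes the proof.

\section{Concluding remarks and extensions}\label{sec:Conc}

Up to translation and a constant factor in the number of terms, negatively related and negatively associated indicators have the same sums. We do not know the best factor. The first example below shows that it is at least $2$.

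\subsection{Shuffling with less padding}

\begin{proposition}\label{prop:Lower}
For each $n\geq4$ there are $n$ exchangeable, negatively related indicators whose sum $W$ has the following property. If $W+m$ is distributed as a finite sum of negatively associated indicators, then $m\geq n-3$, and that sum has at least $2n-3$ terms.
\end{proposition}
\begin{proof}
Fix $0<\theta<(64n)^{-n}$. Let $W$ have the $\text{Bin}(n,1/n)$ distribution with probability $\theta$, and equal $1$ otherwise. Both components have mean $1$ and satisfy \eqref{eq:Strong}, which is linear in the law of $W$ once the mean is fixed. So $W$ is a sum of $n$ exchangeable, negatively related indicators.

Suppose that $W+m$ is a sum of negatively associated indicators. Then $m\geq0$, since $\P(W=0)>0$. Assume that $m\leq n-4$ and put $j=m+2$, so that $2j\leq n+m$. For any division of the indicators into two groups, with sums $S$ and $T$,
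\[
\E\left[\binom Sj\binom Tj\right]\leq\E\binom Sj\,\E\binom Tj\leq\left[\E\binom{W+m}{j}\right]^2\leq\theta^24^{n+m}\,,
\]
because $\binom{W+m}{j}=0$ when $W=1$. If the groups are chosen by independent fair coin tosses, the left-hand side has average at least $2^{-(n+m)}\P(W=n)=2^{-(n+m)}\theta n^{-n}$. This gives $\theta\geq8^{-(n+m)}n^{-n}$, a contradiction. So $m\geq n-3$, and there are at least $n+m\geq2n-3$ terms.
\end{proof}

Taking complements shows that $n-3$ zeros may likewise be needed in Theorem \ref{thm:Shuffle}. With no padding at all, even negative relation can be lost.

\begin{proposition}\label{prop:Example}
There are four negatively related indicators whose sum does not satisfy $W^\star\lst W^+$, and whose shuffle is therefore not negatively related.
\end{proposition}
\begin{proof}
Give each $x\in\{0,1\}^4$ with $x_1+x_2=i$ and $x_3+x_4=j$ the probability $\pi_{ij}/765$, where
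\[
(\pi_{ij})_{i,j=0}^2=\begin{pmatrix}1&40&32\\87&50&40\\23&87&1\end{pmatrix}\,.
\]
Then $\E X_1=5/9$. For increasing $g$, let $\bar g(x_2,j)$ be the average of $g(x_2,x_3,x_4)$ over $x_3+x_4=j$. The coefficient of $\bar g(i,j)$ in $9\cdot765\,\Cov(X_1,g(X_2,X_3,X_4))$ is $\binom2j(4\pi_{i+1,j}-5\pi_{ij})$, so this quantity equals
\[
-343\big(\bar g(1,0)-\bar g(0,0)\big)-196\big(\bar g(1,2)-\bar g(1,1)\big)\leq0\,.
\]
The law is invariant under swapping the coordinates within either pair, and under $x\mapsto(1-x_3,1-x_4,1-x_1,1-x_2)$. Hence the four indicators are negatively related. However, $(f_0,\ldots,f_4)=(1,254,255,254,1)/765$ and $\mu=2$, so that
\[
\P(W^\star\geq3)=\frac{383}{765}>\frac{382}{765}=\P(W^+\geq3)\,.\qedhere
\]
\end{proof}

The step of \cite{d26} which fails is the passage from $X_J\lst X_I$ to $W-X_I\lst W-X_J$, in the notation used there, since $X_I$ and $X_J$ need not be independent of $W$. The entropy bound can be recovered by the replacement argument of Shao \cite{s00}. If $\phi$ is convex and $R$ is the sum of the other terms, replacing $X_i$ by an independent copy increases $\E\phi(X_i+R)$ by
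\[
-\Cov\big(X_i,\phi(R+1)-\phi(R)\big)\geq0\,,
\]
and leaves the indicators negatively related. After $n$ replacements the terms are independent, and by \cite{h56} their sum is smaller than $\text{Bin}(n,\mu/n)$ in the convex order. This convex ordering is all that the entropy argument of \cite{d26} needs.

The ordering $W^\star\lst W^+$ itself is restored by adding one independent indicator, which is the first half of a step of the Markov chain used in \cite{d26,y08}.

\begin{theorem}\label{thm:Coin}
Let $X_1,\ldots,X_n$ be negatively related indicators with $p=\mu/n\in(0,1)$, and let $\eta$ be an independent indicator with mean $p$. Then the shuffle of $X_1,\ldots,X_n,\eta$ is negatively related. Equivalently, $(W+\eta)^\star\lst(W+\eta)^+$, where $W+\eta$ is regarded as taking values in $\{0,1,\ldots,n+1\}$.
\end{theorem}
\begin{proof}
Let $\delta(k)=npqf_k-qG(k)-pG(k-1)=p(n-k)f_k-G(k)$. Passing from $W$ to $W+\eta$ replaces $n$ by $n+1$, $f_k$ by $qf_k+pf_{k-1}$, and $G(k)$ by $qG(k)+pG(k-1)+pqf_k$. It therefore replaces $\delta(k)$ by $q\delta(k)+p\delta(k-1)$. By Lemma \ref{lem:Exch}, we must show that this is non-negative.

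Put $q_i=1-p_i$ and $\gamma_i(k)=-\Cov(X_i,\one(W-X_i\geq k))\geq0$. By \eqref{eq:CovOne}, and since $\sum_i(p_i-p)=0$,
\begin{align*}
\delta(k)&=\sum_i\big[\gamma_i(k)-(p_i-p)\P(X_i=0,W=k)\big]\\
&=\sum_i\big[\gamma_i(k)+(p_i-p)\P(X_i=1,W=k)\big]\,.
\end{align*}
With $u_i=\P(X_i=1,W=k)$ and $v_i=\P(X_i=0,W=k-1)$, we obtain
\[
q\delta(k)+p\delta(k-1)=\sum_i\big[q\gamma_i(k)+p\gamma_i(k-1)+(p_i-p)(qu_i-pv_i)\big]\,.
\]
We check that each summand is non-negative, using $q_iu_i-p_iv_i=\gamma_i(k)-\gamma_i(k-1)$. If $p_i>p$, then $p_i-p\leq p_i$ and
\[
qu_i-pv_i\geq\frac p{p_i}(q_iu_i-p_iv_i)\geq-\frac p{p_i}\gamma_i(k-1)\,.
\]
If $p_i<p$, then $p-p_i\leq q_i$ and
\[
qu_i-pv_i\leq\frac q{q_i}(q_iu_i-p_iv_i)\leq\frac q{q_i}\gamma_i(k)\,.
\]
The case $p_i=p$ is immediate.
\end{proof}

\subsection{Conditional negative association}

Exchangeable indicators remain negatively associated under every conditioning on the values of some coordinates if and only if their sum is ultra-log-concave \cite[Theorem 2.7]{p00}. The restriction on the shape of the sum disappears once we exclude conditionings which leave only a bounded number of coordinates free. The proof is much simpler than that of Theorem \ref{thm:Order}, because the bound is allowed to depend on the smallest non-zero $f_k$.

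\begin{theorem}
Let the support of $W$ be an interval in $\{0,1,\ldots,n\}$. There is a constant $M_0$, depending only on $n$ and the law of $W$, with the following property. For every $m\geq n$, the $n+2m$ exchangeable indicators with sum $W+m$ are negatively associated conditionally on any possible assignment of values which leaves at least $M_0$ coordinates unspecified.
\end{theorem}
\begin{proof}
Let $\Lambda=2^n/\min\{f_k:f_k>0\}$. A configuration with $v$ ones has probability $f_{v-m}/\binom{n+2m}{v}$, and the denominator varies by a factor of at most $2^n$ over $m\leq v\leq m+n$. Suppose that $M$ coordinates are left unspecified, and let $R$ be their sum. Conditionally, they are exchangeable, the support of $R$ is an interval of length at most $n$, and the probabilities of any two possible configurations differ by a factor of at most $\Lambda$.

We claim that they are negatively related if $M\geq6n2^n\Lambda$. Taking complements if necessary, assume that $\E R\leq M/2$. If $\min R<k\leq\max R$, then $k\leq M/2+n\leq2M/3$, and so
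\begin{align*}
\E[R-\E R;R\geq k]&\leq n\P(R<k)\leq n\Lambda\sum_{i=1}^n\left(\frac{3k}{M}\right)^i\P(R=k)\\
&\leq\frac{3n2^n\Lambda k}{M}\,\P(R=k)\leq\frac k2\,\P(R=k)\,.
\end{align*}
For other $k$ the left-hand side vanishes. The claim follows from the second line of \eqref{eq:CovExch}.

Take $M_0=12n2^n\Lambda$ and split $M\geq M_0$ unspecified coordinates into blocks of sizes $a\leq b$, with sums $S$ and $T$. The claim still applies after fixing $a-1$ coordinates of the first block. It shows that $\P(T\geq t\mid S=s)$ decreases in $s$ along the support of $S$, which is an interval. Hence $c(s,t)\leq0$, and Lemma \ref{lem:Exch} applies.
\end{proof}

\subsection{Random allocations}

Finally, suppose that a random number of balls are placed independently into urns according to a fixed distribution. Last and Szekli \cite{ls19} proved that the occupancy counts are negatively associated when the number of balls is ultra-log-concave. Since $m_0$ and $m_1$ need not be comparable in Theorem \ref{thm:Order}, we obtain a criterion which does not even require unimodality.

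\begin{theorem}
Let $W$ be as in Theorem \ref{thm:Order}, and let $m\geq10^6n$ be an integer. Given $W$, place $W+m$ balls independently into $d$ urns, each ball entering urn $i$ with a fixed probability $\theta_i$. Then the $d$ occupancy counts are negatively associated.
\end{theorem}
\begin{proof}
Apply Theorem \ref{thm:Order} with $m_1=m$, and let $m_0\to\infty$. Divide the indicators into $d$ blocks whose relative sizes tend to $\theta_1,\ldots,\theta_d$. The block sums are negatively associated, take values in a fixed finite set, and converge in distribution to the occupancy counts. The inequalities \eqref{eq:NA} pass to the limit.
\end{proof}

\begin{thebibliography}{99}

\bibitem{bhj92} A.~D. Barbour, L. Holst and S. Janson (1992). \emph{Poisson Approximation}. Oxford University Press.

\bibitem{bbl09} J. Borcea, P. Br\"and\'en and T.~M. Liggett (2009). Negative dependence and the geometry of polynomials. \emph{J. Amer. Math. Soc.} {\bf 22}, 521--567.

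\bibitem{d16} F. Daly (2016). Negative dependence and stochastic orderings. \emph{ESAIM Probab. Stat.} {\bf 20}, 45--65.

\bibitem{d26} F. Daly (2026). The binomial distribution maximises entropy among sums of negatively related indicators with fixed mean and support. arXiv:2610.26543.

\bibitem{h56} W. Hoeffding (1956). On the distribution of the number of successes in independent trials. \emph{Ann. Math. Statist.} {\bf 27}, 713--721.

\bibitem{h63} W. Hoeffding (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} {\bf 58}, 13--30.

\bibitem{jp83} K. Joag-Dev and F. Proschan (1983). Negative association of random variables, with applications. \emph{Ann. Statist.} {\bf 11}, 286--295.

\bibitem{kn10} J. Kahn and M. Neiman (2010). Negative correlation and log-concavity. \emph{Random Structures Algorithms} {\bf 37}, 367--388.

\bibitem{ls19} G. Last and R. Szekli (2019). On negative association of some finite point processes on general state spaces. \emph{J. Appl. Probab.} {\bf 56}, 139--152.

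\bibitem{m07} K. Markstr\"om (2007). Negative association does not imply log-concavity of the rank sequence. \emph{J. Appl. Probab.} {\bf 44}, 1119--1121.

\bibitem{pp02} N. Papadatos and V. Papathanasiou (2002). Poisson approximation for a sum of dependent indicators: an alternative approach. \emph{Adv. in Appl. Probab.} {\bf 34}, 609--625.

\bibitem{p00} R. Pemantle (2000). Towards a theory of negative dependence. \emph{J. Math. Phys.} {\bf 41}, 1371--1390.

\bibitem{s00} Q.-M. Shao (2000). A comparison theorem on moment inequalities between negatively associated and independent random variables. \emph{J. Theoret. Probab.} {\bf 13}, 343--356.

\bibitem{y08} Y. Yu (2008). On the maximum entropy properties of the binomial distribution. \emph{IEEE Trans. Inform. Theory} {\bf 54}, 3351--3353.

\end{thebibliography}

\end{document}
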